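\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Ex post regulation of off-network pricing under fluctuating demand: only weighted Shapley sharing guarantees a pure equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under \emph{ex post} regulation, Internet service providers (ISPs) and content providers (CPs) first set their prices, and a regulator then fixes the side payments between them. Altman, Hanawal and Sundaresan showed that proportional sharing removes double marginalization with one CP, but can leave no pure equilibrium with two competing CPs. We determine which ex post rules avoid this failure. In our model, contents are substitutes, prices are unrestricted, and demand fluctuates among finitely many states. A rule may use the whole realized demand function. Apart from mild regularity and nondegeneracy, it need only balance the budget, ignore contents that are priced out, and make final revenues depend on prices only through the users' net prices. On any connected network of ISPs and CPs, such a rule has a pure equilibrium in every market if and only if it pays each firm a weighted Shapley value. With one ISP, every other extension of proportional sharing has a market without even a mixed equilibrium. With one ISP, any number of CPs, and a fixed linear demand with symmetric cross effects, Shapley sharing gives lower prices and higher total revenue than neutrality or any fixed side payment. With competing ISPs and such a demand it gives the cartel prices, which can exceed the neutral prices by an arbitrary factor.
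\end{abstract}

\noindent\textbf{Keywords:} network neutrality, off-network pricing, Shapley value, existence of equilibrium.

\section{Introduction}

In a neutral network, a content provider pays nothing to the last-mile operator that delivers its traffic. Operators have long asked for such payments, which are known as \emph{off-network pricing}. If the payments are allowed, someone has to decide how large they are and when they are set.

Altman, Hanawal and Sundaresan \cite{AHS} compared two timings in a model with linear demand, where both the ISP and the CPs charge the users. Under \emph{ex ante} regulation, a payment per unit of demand is fixed before the firms choose their prices. The firms pass it through, and the neutral outcome returns with its double markup. Under \emph{ex post} regulation, the regulator waits for the prices and then splits the revenue from each content in fixed proportions. With one CP this lowers the price and can benefit both firms. With two competing CPs it typically fails: under a concavity condition, there is no pure equilibrium unless one CP has enough advertising revenue to shut out the other \cite[Theorem 4]{AHS}. Those authors therefore leaned towards ex ante regulation, despite its higher prices in the single-CP case.

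Their result concerns one sharing rule. It leaves open whether any ex post rule works when contents compete, and what such a rule would do to prices. This paper answers both questions.

\subsection{Related works on revenue sharing}

The pricing model goes back to \cite{ABC}, and bargaining before or after pricing is also studied in \cite{ALX}. Ma et al.\ \cite{Ma1,Ma2} proposed the Shapley value for Internet settlements on grounds of fairness and of routing and interconnection incentives. Jeon and Hurkens \cite{JH} index the access charges of competing networks to their separate retail prices. Rules of that type lie outside the class studied here.

The Shapley value has a potential \cite{HM}, and paying it to the players yields a potential game \cite{Ui}. The sufficiency half of our characterization applies this known fact. That balanced bilateral gains determine the value is Myerson's idea \cite{My}; see also \cite{HM,SZ}.

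The closest necessity results are those of Chen, Roughgarden and Valiant \cite{CRV}, Marden and Wierman \cite{MW}, and Gopalakrishnan, Marden and Wierman \cite{GMW}. They show that, when players choose sets of resources, only generalized weighted Shapley values guarantee a pure equilibrium for all action sets. Ben-Porat and Tennenholtz \cite{BT} obtain a related result for recommendation systems. Our arguments for pure equilibria share with these works the use of dividends and of small games with improvement cycles. There are three differences. First, we cannot design the action sets, since every firm may post any price. Second, our rules may depend on the whole demand function, and not only on coalition values. Third, finite games always have mixed equilibria, whereas our main lemma rules out mixed equilibria as well. That lemma needs a different method.

\subsection{Objective and contributions}

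Our objective is to find all the ex post rules that guarantee an equilibrium, within the class defined in Section \ref{sec:single}. The guarantee must cover markets whose demand fluctuates while prices stay fixed. The results are as follows.

\begin{enumerate}
\item With one ISP and one CP, the proportional rule of \cite{AHS} is the only rule that guarantees a pure equilibrium (Theorem \ref{thm:one}).
\item With one ISP and any number of CPs, exactly one extension of that rule guarantees an equilibrium: the weighted Shapley value. Every other extension has a market with no equilibrium, pure or mixed (Theorem \ref{thm:main}).
\item With one ISP and a fixed linear demand with symmetric cross effects, this rule improves on ex ante regulation for the users and for the industry. If it raises the demand for every content, suitable weights benefit every firm (Theorem \ref{thm:linear}). For general demand with fixed advertising rates, it secures a constant fraction of the optimal revenue, and we find the best constant (Theorem \ref{thm:general}).
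\item On any connected network with several ISPs, the weighted Shapley values are again the only rules that guarantee a pure equilibrium. Under the same linear demand, every such rule makes the industry price as a cartel (Theorem \ref{thm:network}).
\end{enumerate}

The longer proofs are in the appendices.

\section{The model and the case of a single CP and a single ISP}
\label{sec:single}

We describe the model once for a general network. A \emph{link} is a pair consisting of an ISP and a CP whose content it carries. The graph of firms and links is finite and connected. We write $x_+=\max\{x,0\}$.

\begin{center}
\begin{tabular}{c|p{4.7in}}
\hline\hline
Parameter & Description\\ \hline\hline
$F,\ \cL$ & The sets of firms and of links.\\
$p^s_e,\ p^c_e$ & Unit prices posted on link $e$ by its ISP and its CP. They may be any real numbers.\\
$p_e$ & The net price $p^s_e+p^c_e$ that users pay. The vector of net prices is $p$.\\
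$p^a_e$ & Advertising revenue per unit, net of any unit cost. It may have either sign.\\
$d_e(p)$ & Demand on link $e$.\\
$R(p)$ & Total revenue, $\sum_e (p_e+p^a_e)d_e(p)$.\\
$\phi_k(p)$ & Revenue of firm $k$ after the side payments.\\
\hline\hline
\end{tabular}
\end{center}

\subsection{Demand and sharing rules}

Call a function of $p$ \emph{regular} if there are constants $H,C,\lambda$ with two properties. The function is unchanged when prices above $H$ are lowered to $H$. For every $x\ge0$, it is Lipschitz with constant $Ce^{\lambda x}$ on $[-x,\infty)^{\cL}$.

A \emph{state} $\omega=(p^a,d)$ consists of advertising rates and demand functions such that:
\begin{itemize}
\item each $d_e$ is nonnegative and regular, and vanishes once $p_e$ exceeds some constant;
\item $d_e$ is nonincreasing in $p_e$ and nondecreasing in the other prices;
\item if $d_e$ is identically zero, then no demand depends on $p_e$.
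\end{itemize}
We assume no concavity. Link $e$ is \emph{priced out} at the price $x$ if, on the region $p_e\ge x$, we have $d_e=0$ and no demand depends on $p_e$. For $T\subseteq\cL$, let $p^T$ be $p$ with the prices outside $T$ raised until those links are priced out. A link is \emph{absent} if it is priced out at every price. A \emph{lone state} of $e$ is a state in which all other links are absent.

A \emph{rule} assigns to each state $\omega$ regular functions $\phi^\omega_k(p)$, $k\in F$, subject to three conditions.
\begin{itemize}
\item[(A1)] The budget is balanced: $\sum_k\phi_k^\omega=R^\omega$.
\item[(A2)] No $\phi^\omega_k$ changes while $p_e$ varies over prices at which $e$ is priced out. A firm whose links are all priced out receives zero.
\item[(A3)] Neither end of a link receives identically zero in all lone states of that link.
\end{itemize}
The dependence on $\omega$ is otherwise arbitrary. Since the graph is connected, any such division can be carried out by payments along links.

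A rule is \emph{proportional} if each link $e=\{j,k\}$ has positive shares $\gamma_{ej}+\gamma_{ek}=1$ such that $\phi_j=\gamma_{ej}R$ and $\phi_k=\gamma_{ek}R$ in all lone states of $e$. This says nothing about states in which contents compete.

When there is one ISP, we call it firm $0$, identify link $i$ with CP $i\in\{1,\dots,n\}$, and write $\gamma_i$ for the ISP's share. The ex post rule of \cite{AHS} is then the proportional rule
\begin{equation}\label{eq:AHS}
\phi_i(p)=(1-\gamma_i)(p_i+p_i^a)\,d_i(p),\qquad i=1,\dots,n.
\end{equation}

\subsection{Timing of actions}

A \emph{market} $\mu$ is a probability distribution on finitely many states. The rule and the market are known to the firms, and the game runs as follows.
\begin{enumerate}
\item All firms post their prices simultaneously.
\item The state is drawn, and the users choose their demands.
\item The regulator applies the rule to the realized state.
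\end{enumerate}
The states can be read as billing periods over which the prices stay fixed. This matches the motivation for ex post regulation in \cite{AHS}, where side payments change faster than prices.

Firm $k$ has utility $U_k=\phi_k^\mu:=\sum_\omega\mu_\omega\phi_k^\omega$, and $R^\mu$ is defined likewise. Rescaling $\mu$ does not change the equilibria, so we allow any nonnegative combination of states. A \emph{mixed equilibrium} is a profile of independent Borel distributions of posted prices under which every utility is integrable and no firm gains by deviating.

\subsection{Two families of test states}

\emph{Peaked states.} Let $Z$ consist of one or two prices, and let $\Lambda>0$. Each link has a lone state whose revenue $G$ satisfies, for some $c>0$,
\begin{equation}\label{eq:peak}
G=1\text{ on }Z,\qquad G(x)\le 1-c\min\{\dist(x,Z),1\},\qquad G(x)\le -e^{-\Lambda x}\text{ for all low enough }x.
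\end{equation}
Indeed, take $p^a=1-\min Z$, write $m=x+p^a$, and let the demand be
\[
\max_{z\in Z+p^a}\ z^{-1}\min\{1,(3-2m/z)_+\}\;+\;(e^{-\Lambda m}-1)_+ .
\]
For $m<0$ we get $G=me^{-\Lambda m}$. For $m\ge0$ we get $G=\max_z g(m/z)$, where $g(t)=t\min\{1,(3-2t)_+\}$. This function satisfies $g(1)=1$ and $g(t)\le1-\min\{|t-1|,1\}$.

\emph{Priority states.} Fix prices $p^*$, a nonempty ordered set $S\subseteq\cL$, and a sign $\sigma=\pm1$. Let the links outside $S$ be absent. Put $p^a_e=\sigma-p_e^*$ for all $e$, and for $e\in S$ let
\[
d_e(p)=f_e(p_e)\prod_{g\in S,\ g<e}\bigl(1-f_g(p_g)\bigr),\qquad f_e(x)=\min\{1,(p_e^*+1-x)_+\}.
\]
Users take the first available content. Hence $R((p^*)^T)$ equals $\sigma$ if $T$ meets $S$, and $0$ otherwise.

\subsection{Proportional sharing is forced}

\begin{thm}\label{thm:one}
With one ISP and one CP, a rule has a pure equilibrium in every market if and only if it is proportional. In any network, a rule that has a pure equilibrium in every market is proportional.
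\end{thm}

\begin{proof}
Consider markets made of lone states of a link $e=\{j,k\}$. By (A2), only $j$ and $k$ receive anything, and their utilities depend only on $p_e$. Either firm can move $p_e$ anywhere. A pure equilibrium therefore exists exactly when $U_j$ and $U_k$ have a common maximizer. The function $R^\mu$ is continuous, zero at high prices and nonpositive at low prices, so it attains its maximum. This proves sufficiency.

For necessity, note that if a common maximizer exists, then \emph{every} maximizer of $R^\mu=U_j+U_k$ maximizes both $U_j$ and $U_k$. Fix prices $x\ne y$, and suppose that $R^\mu(x)=R^\mu(y)$. Add to $\mu$ the peaked state with $Z=\{x,y\}$, with weight $K$. The function $R^\mu$ is locally Lipschitz and bounded above. By \eqref{eq:peak}, both $x$ and $y$ thus maximize $KG+R^\mu$ for all large $K$. Firm $j$ is indifferent between them for all large $K$, which gives $\phi_j^\mu(x)=\phi_j^\mu(y)$.

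The difference $R^\omega(x)-R^\omega(y)$ takes both signs, as the states peaked at $\{x\}$ and at $\{y\}$ show. Two states of opposite signs can be combined so that it vanishes. Hence there is a number $\gamma_{xy}$, independent of $\omega$, with
\[
\phi^\omega_j(x)-\phi^\omega_j(y)=\gamma_{xy}\bigl(R^\omega(x)-R^\omega(y)\bigr).
\]
Add these identities around three distinct prices $x,y,z$, in the state peaked at $\{x,y\}$. The result is $(\gamma_{yz}-\gamma_{zx})(1-G(z))=0$. So all the $\gamma_{xy}$ equal one number $\gamma$.

Taking $y$ large gives $\phi_j^\omega=\gamma R^\omega$. A peak of $G$ maximizes both $\gamma G$ and $(1-\gamma)G$, so $0\le\gamma\le1$. Condition (A3) excludes the endpoints.
\end{proof}

\section{The case of multiple content providers}
\label{sec:multi}

\subsection{Shapley rules}

For a set $S$ of links, let $F(S)$ be the set of their ends. For $f=R^\omega$ or $f=\phi_k^\omega$, define the \emph{dividends}
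\[
\Delta_Sf(p)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(p^T),\qquad\text{so that}\qquad f(p^T)=\sum_{S\subseteq T}\Delta_Sf(p).
\]
Given weights $w_k>0$, put $w(S)=\sum_{k\in F(S)}w_k$. The \emph{Shapley rule} with these weights is
\begin{equation}\label{eq:shapley}
\phi_k(p)=\sum_{S:\ k\in F(S)}\frac{w_k}{w(S)}\,\Delta_SR(p).
\end{equation}
This is the weighted Shapley value \cite{KS} of the game in which a coalition earns, at the posted prices, the revenue that its own links would bring if all other links were priced out. It satisfies (A1)--(A3). It is proportional, with $\gamma_{ej}=w_j/(w_j+w_k)$ on the link $e=\{j,k\}$.

Its potential is $P(p)=\sum_{S\ne\emptyset}\Delta_SR(p)/w(S)$. We rewrite $P$ using Owen's integral representation \cite{Ow}. For $t\in(0,1)$, select each firm $k$ independently with probability $t^{w_k}$, and let $T_t$ be the set of links with both ends selected. Then $\E R(p^{T_t})=\sum_S t^{w(S)}\Delta_SR(p)$, so
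\begin{equation}\label{eq:potential}
P(p)=\sum_{T\ne\emptyset}c_T\,R(p^T),\qquad c_T=\int_0^1\Pr(T_t=T)\,\frac{dt}{t}\ \ge0 .
\end{equation}
Note that $c_{\{e\}}>0$ for every link $e$.

\begin{prop}\label{prop:exist}
Under a Shapley rule, in any network and market, the expected potential $P^\mu$ attains its maximum. Every profile whose net prices maximize it is a pure equilibrium.
\end{prop}

\begin{proof}
By \eqref{eq:shapley}, $\phi_k-w_kP$ does not depend on the prices of the links of $k$. So maximizers are equilibria.

Because contents are substitutes, $(p_e+p_e^a)d_e(p^T)\le(p_e+p_e^a)_+\,d_e(p^{\{e\}})$. Every term of \eqref{eq:potential} is therefore bounded above. Links that are absent in all states can be ignored. For any other link, $R(p^{\{e\}})\to-\infty$ as $p_e\to-\infty$ in at least one state. Finally, prices above some $H$ are equivalent to $H$. Thus $P^\mu$ can be maximized over a compact box.
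\end{proof}

With one ISP, normalize $w_0=1$, so that $w_i=(1-\gamma_i)/\gamma_i$. The formulas become
\begin{equation}\label{eq:star}
\phi_0=P,\qquad \phi_i(p)=w_i\sum_{T\ni i}c_T\bigl[R(p^T)-R(p^{T\setminus\{i\}})\bigr],\qquad \sum_{T\ni i}c_T=\gamma_i .
\end{equation}

\subsection{No other rule works}

The two ends of a link control the same net price, and each can undo a move of the other. The next lemma shows that even randomization cannot always absorb a disagreement between them. It is the main step of the paper, and it holds in any network.

\begin{lem}\label{lem:key}
Consider a proportional rule. Suppose that, for some state $\omega$ and some link $e=\{j,k\}$, the function
\[
h=\phi_j^\omega/\gamma_{ej}-\phi_k^\omega/\gamma_{ek}
\]
depends on $p_e$. Then some market, made of $\omega$ and one lone state for each link, has no mixed equilibrium.
\end{lem}

The proof is in Appendix \ref{app:key}. It gives $\omega$ a small weight $\eps$ and shows that, in any equilibrium, the net prices would lie within $O(\eps)$ in mean of a point where $j$ and $k$ disagree. Small opposite price changes by the two firms then give a contradiction.

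\begin{thm}\label{thm:main}
Let there be one ISP and $n$ CPs.
\begin{itemize}
\item[(a)] A rule has a pure equilibrium in every market if and only if it is a Shapley rule.
\item[(b)] If a proportional rule is not the Shapley rule with the same shares, then some market with at most $n+1$ states has no equilibrium, pure or mixed.
\item[(c)] Under a Shapley rule, the pure equilibria are exactly the profiles whose net prices maximize $P^\mu$.
\end{itemize}
\end{thm}

\begin{proof}
For (b), suppose that every such market has a mixed equilibrium. Fix a state and a nonempty set $S$ of CPs. By Lemma \ref{lem:key}, $\phi_0/\gamma_i-\phi_i/(1-\gamma_i)$ does not depend on $p_i$. Hence $\Delta_S\phi_i=w_i\Delta_S\phi_0$ for $i\in S$. By (A2), $\Delta_S\phi_i=0$ for $i\notin S$. By (A1), the dividends of all firms add up to $\Delta_SR$. Therefore $\Delta_S\phi_0=\Delta_SR/w(S)$, and \eqref{eq:shapley} follows.

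Part (a) follows from (b), Theorem \ref{thm:one} and Proposition \ref{prop:exist}. For (c), the ISP can reach any vector of net prices and has utility $P^\mu$. So every pure equilibrium maximizes $P^\mu$. The converse is Proposition \ref{prop:exist}.
\end{proof}

\emph{Remarks}: 1) By \eqref{eq:star}, $\phi_i/(1-\gamma_i)=(\phi_0-\phi_0^{-i})/\gamma_i$, where $\phi_0^{-i}$ is what the same rule would give the ISP without CP $i$. When these gains are positive, the payment between the two firms maximizes $(\phi_0-\phi_0^{-i})^{\gamma_i}\phi_i^{1-\gamma_i}$. This is the criterion of \cite{AHS} with the disagreement point of \cite{SZ}.

2) For $n=2$ and $\gamma_1=\gamma_2=\frac12$, CP 1 receives $\frac13R(p)+\frac16R(p^{\{1\}})-\frac13R(p^{\{2\}})$.

3) For $n\ge2$, no rule based only on net prices, advertising rates and realized traffic guarantees a pure equilibrium. If such a rule is proportional, it does not guarantee a mixed one. To see this, compare the priority states on $\{1\}$ and on $\{1,2\}$, with $\sigma=1$. They have the same realized data at $p^*$. Yet a Shapley rule pays CP 2 nothing in the first, and
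\[
\frac{w_2}{1+w_2}-\frac{w_2}{1+w_1+w_2}>0
\]
in the second. So the failure of \eqref{eq:AHS} cannot be repaired by another formula in the same data.

4) The Nash-in-Nash division \cite{CGL} pays CP $i$ the fraction $1-\gamma_i$ of $R(p)-R(p^{\cL\setminus\{i\}})$. It pays CP 2 nothing in the second state of Remark 3, so part (b) applies to it too.

\section{Comparison with ex ante regulation}
\label{sec:compare}

Under ex ante regulation, a unit payment $p^d_e$ is fixed in advance. The ISP earns the margin $p_e^s+p_e^d$ and the CP earns $p^c_e+p^a_e-p^d_e$. Neutrality is the case $p^d=0$.

\subsection{Linear demand}

Let $A$ be a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse $Q$ is entrywise nonnegative. A \emph{linear market} has a single state, with
\begin{equation}\label{eq:linear}
d(p)=\arg\max_{q\ge0}\ \bigl[(u-p)^\top q-\tfrac12q^\top Qq\bigr],\qquad u+p^a>0 .
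\end{equation}
The condition on the vector $u$ says that each content could be sold at a profit on its own.

Equivalently, $d(p)=A(u-\tilde p)\ge0$, where $\tilde p\le p$ and $\tilde p_e=p_e$ for the contents that are sold. This is the usual extension of linear demand to prices at which some products drop out \cite{SZZ,FH}. The general demand function of \cite{AHS} is the case where $A$ has diagonal entries $\alpha$ and off-diagonal entries $-\beta$, with $\alpha>(n-1)\beta$ and $u_i=D_0/(\alpha-(n-1)\beta)$.

Put $p^M=(u-p^a)/2$. It is known that these monopoly prices do not depend on the cross effects \cite{Amir}.

\begin{thm}\label{thm:linear}
Consider a linear market.
\begin{itemize}
\item[(a)] In any network and under any Shapley rule, the pure equilibria are exactly the profiles with net prices $p^M$. These prices maximize total revenue.
\item[(b)] Let there be one ISP, and take any pure equilibrium under ex ante regulation, for any $p^d$. Every content sold there costs strictly more than $p_i^M$. User surplus and total revenue are both strictly lower than at $p^M$.
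\item[(c)] Suppose, in addition, that this equilibrium has demands $0<q_i<d_i(p^M)$ for all $i$. Then there is a nonempty open set of shares $(\gamma_1,\dots,\gamma_n)$ for which the ISP and every CP strictly prefer the Shapley rule.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:linear}.

\emph{Remark}: In the model of \cite{AHS} with a common advertising rate $p^a$, put $\nu=\alpha-(n-1)\beta$. The positive-demand ex ante equilibrium has $q_i=\alpha(D_0+\nu p^a)/(2\alpha+\nu)$, while $d_i(p^M)=(D_0+\nu p^a)/2$. So (c) applies for every $n$. For $n=1$ the shares that benefit both firms form the interval $(4/9,5/9)$ found in \cite{AHS}.

\subsection{General demand}

\begin{thm}\label{thm:general}
Let there be one ISP, and let the advertising rates be the same in all states of the market. In every pure equilibrium under a Shapley rule, each CP has nonnegative utility, and the expected total revenue is at least
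\[
\bigl(\min_i\gamma_i\bigr)\,\sup_pR^\mu(p).
\]
For equal shares $\gamma$, no factor larger than $\gamma$ holds for all $n$. Under ex ante regulation no positive factor holds, even for $n=1$ and the best pure equilibrium.
\end{thm}

The proof is in Appendix \ref{app:general}. The last assertion is a known feature of complementary monopolies \cite{BBN}, and we include it for comparison.

\section{The case of multiple ISPs}
\label{sec:network}

With several ISPs the graph may have cycles. Two links may also compete without having a firm in common. Call the shares \emph{consistent} if there are weights $w_k>0$ with $\gamma_{ej}=w_j/(w_j+w_k)$ on every link $e=\{j,k\}$.

\begin{thm}\label{thm:network}
Consider any connected network.
\begin{itemize}
\item[(a)] If the shares of a proportional rule are not consistent, then some market has no equilibrium, pure or mixed.
\item[(b)] A rule has a pure equilibrium in every market if and only if it is a Shapley rule.
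\item[(c)] Under any rule that has a pure equilibrium in every market, all pure equilibria of a linear market have the cartel prices $p^M$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:network}.

\emph{Remarks}: 1) By (a), the regulator cannot assess bargaining power separately for each pair. The shares must come from one weight per firm.

2) The prices in (c) can be far worse for users than neutral prices. Take two ISPs, two CPs and all four links. Let $A$ have diagonal entries $\alpha$ and off-diagonal entries $-\beta$, with $\nu=\alpha-3\beta>0$. Let $u_e=1$ and $p^a_e=0$. Under neutrality, the first-order conditions hold when every posted price is $\nu/(\alpha-\beta+2\nu)$.

This profile is an equilibrium. Index a firm's own links by $o$ and the others by $r$. If the firm deviates and sells $q_o$, the net prices of what it sells are given by
\[
\tilde p_o=u_o-A_{oo}^{-1}q_o+A_{oo}^{-1}A_{or}(u_r-\tilde p_r).
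\]
Since $A_{oo}^{-1}A_{or}\le0$ and $\tilde p_r\le p_r$, replacing $\tilde p_r$ by $p_r$ bounds its profit from above. The bound is a concave quadratic in $q_o$. It is maximized, and exact, at the stated profile.

The neutral net price is thus $2\nu/(\alpha-\beta+2\nu)$. It is below $p_e^M=\frac12$ when $\beta>\alpha/5$, and it tends to $0$ as $\beta\to\alpha/3$.

\section{Discussion}

The nonexistence found in \cite{AHS} is shared by all ex post rules in our class except one family. The surviving rules need information about the demand that would arise if some contents were unavailable. In linear markets, their merit depends on competition. Behind a single ISP they remove double marginalization for any number of CPs. When firms compete at both levels, they also remove that competition, and a regulator who insists on a pure equilibrium in every market cannot avoid this within the class.

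The results have limits. The necessity proofs use markets with several states, so they do not restrict a regulator who faces one known, constant demand. They also use unrestricted prices, as in \cite{AHS}; with compact price ranges, mixed equilibria always exist. With several ISPs we prove uniqueness of the Shapley rules only for pure equilibria. We do not know whether some other rule guarantees mixed equilibria there while preserving competition. Nor do we know whether the demand condition in Theorem \ref{thm:linear}(c) can be dropped.

\appendix

\section{Proof of Lemma \ref{lem:key}}
\label{app:key}

Write $\phi$ for $\phi^\omega$. The functions $\phi_j$ and $\phi_k$ are locally Lipschitz, hence differentiable almost everywhere. If $\partial_eh$ vanished almost everywhere, then $h$ would not depend on $p_e$, by Fubini's theorem and continuity. So there is a point at which both functions are differentiable and $\theta:=\partial_eh\ne0$. Exchanging $j$ and $k$ if necessary, assume $\theta>0$.

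Move the origin of prices to this point. By regularity, we can choose the unit of price so that, for every firm $i$ and link $f$,
\begin{equation}\label{eq:growth}
|\phi_i(p)|\le CW(p),\qquad |\partial_f\phi_i(p)|\le CW(p)\,\mathbf 1\{p_f\le H\},\qquad W(p):=1+\sum_ge^{-p_g}.
\end{equation}
Here $H\ge2$, and the second bound holds wherever the derivative exists. Throughout, $C$ denotes constants that depend neither on the small parameter $\eps$ below nor on the equilibrium considered.

\paragraph{The market.} Let $K=H+1$. For each link take the lone state with demand $(e^{-x}-e^{-K})_+^2$ and margin $x+(1-e^{-K})/2$. Its revenue $G$ satisfies
\[
G'(x)=-x\rho(x),\qquad \rho(x)=e^{-x}(e^{-x}-e^{-K})_+\Bigl(2+e^{-K}\,\frac{e^x-1}{x}\Bigr).
\]
The function $\rho$ is continuous and is positive exactly on $x<K$. Moreover,
\begin{equation}\label{eq:rho}
\rho(x)\le3e^{-2x}\ \text{ for all }x,\qquad \rho(x)\ge e^{-2x}\ \text{ for }x\le H .
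\end{equation}

Let $\ell(x)=G(0)-G(x)$. This loss is positive for $x\ne0$, decreasing on $x\le0$, and nondecreasing and bounded on $x\ge0$. It has order $|x|e^{-2x}$ as $x\to-\infty$. The derivative $G'$ is locally Lipschitz, and the formulas above give
\begin{align}
e^{-2y}+|G(y)|+|G'(y)|+|G''(y)|&\le C(1+\ell(x)) &&\text{for }|y-x|\le1,\ y\ne K,\label{eq:F1}\\
\ell(x)&\le C|x|\rho(x)&&\text{for }x\le1.\label{eq:F2}
\end{align}
For \eqref{eq:F2}, integrate $|y|\rho(y)$ between $0$ and $x$ and use \eqref{eq:rho}.

Give each lone state weight $1$, and give $\omega$ weight $\eps$. As the rule is proportional,
\[
U_i(p)=\sum_{f\ni i}\gamma_{fi}\,G(p_f)+\eps\,\phi_i(p).
\]
Suppose that mixed equilibria exist along a sequence $\eps\to0$. In such an equilibrium, let $\E[\,\cdot\mid x_i]$ denote expectation when firm $i$ posts the price vector $x_i$ and the others follow their strategies.

\paragraph{Step 1: Moment bounds.} For small $\eps$, \eqref{eq:growth} and \eqref{eq:F1} give
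\begin{equation}\label{eq:sum}
\sum_iU_i\le C-\tfrac12\sum_f\ell(p_f).
\end{equation}
Utilities are integrable, so $\E\ell(p_f)<\infty$. By independence and \eqref{eq:F1}, $\E\ell(t+X)$ is then finite for every posted price $X$ and every real $t$. All pure deviations thus have finite expected utility, and dominated convergence justifies the limits below. Almost every action of a firm is a best response.

If a firm sends all its prices to $+\infty$, its expected utility tends to $0$ by (A2). Best responses therefore yield at least $0$, and \eqref{eq:sum} gives $\E\ell(p_f)\le C$ for all $f$. For a best response $x_i$, the links not containing $i$ are unaffected by $x_i$, so
\[
0\le\E[U_i\mid x_i]\le C-\sum_{f\ni i}(\gamma_{fi}-C\eps)\,\E[\ell(p_f)\mid x_i].
\]
We conclude that, for every link $f$ and every best response $x_i$ of any firm,
\begin{equation}\label{eq:moment}
\E\,\ell(p_f)\le C,\qquad \E[\ell(p_f)\mid x_i]\le C .
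\end{equation}

\paragraph{Step 2: Deviations on one link.} Fix a link $f$ and best responses of both its ends. Any other link $g$ has at most one end in common with $f$. So, by independence, \eqref{eq:F1} and \eqref{eq:moment}, the expectation of $e^{-p_g}$ given these two actions is at most $C$.

Let one end $i$ vary only its price on $f$, and average over the firms outside $f$. As a function of $y=p_f$, the averaged term $\eps\phi_i/\gamma_{fi}$ has a derivative bounded in absolute value by
\[
C\eps(1+e^{-y})\mathbf 1\{y\le H\}\le\eta\rho(y),\qquad \eta:=C_1\eps ,
\]
for a suitable constant $C_1$. Now average over the other end. For every best response $x_i$ and every real $t$, we get
\begin{equation}\label{eq:dev}
\E\bigl[G(p_f+t)-G(p_f)\mid x_i\bigr]\le\eta\,\E\Bigl[\,\Bigl|\int_{p_f}^{p_f+t}\rho\,\Bigr|\ \Big|\ x_i\Bigr].
\end{equation}
Dividing by $|t|$ and letting $t\to0$ from both sides gives
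\begin{equation}\label{eq:foc}
\bigl|\E[p_f\,\rho(p_f)\mid x_i]\bigr|\le\eta\,\E[\rho(p_f)\mid x_i].
\end{equation}

\paragraph{Step 3: $\E|p_f|\le C\eps$ for every link $f$.} Write $p_f=X+Y$, where $X$ and $Y$ are the independent prices posted on $f$ by its ISP and its CP. Let $y_0$ be the essential infimum of $Y$. It is finite by \eqref{eq:moment}, because $\E\ell(X+y)\to\infty$ as $y\to-\infty$.

We first claim that $X+y_0\le\eta$ almost surely. Suppose a best response of the ISP has price $x$ on $f$ with $x+y_0>\eta$. Apply \eqref{eq:dev} with $t=\eta-x-y_0<0$. It says that
\[
\E\int_{\eta+Y-y_0}^{x+Y}(y-\eta)\rho(y)\,dy\le0 .
\]
The integral is almost surely nonnegative, and it is positive when $Y$ is close to $y_0$. This contradiction proves the claim.

Choose a best response of the CP whose price on $f$ is some $y_1\in[y_0,y_0+\eta]$. Put $Z=X+y_1$, so that $Z\le2\eta$ almost surely. By \eqref{eq:moment}, $\E e^{-2Z}\le C$. Since $|Z|=-Z+2Z_+$, inequality \eqref{eq:foc} yields
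\begin{equation}\label{eq:Z}
\E\bigl[|Z|\rho(Z)\bigr]\le5\eta\,\E\rho(Z)\le C\eta .
\end{equation}
With \eqref{eq:rho} and \eqref{eq:F2}, this gives $\E|Z|\le C\eta$ and $\E\ell(Z)\le C\eta$.

Now take any best response of the CP whose price on $f$ is $y_1+v$ with $v>0$. Applying \eqref{eq:dev} with $t=-v$ gives
\[
\E\,\ell(Z+v)\le\E\,\ell(Z)+\eta\,\E\int_Z^\infty\rho\ \le\ C\eta .
\]
If $v\ge1$, the left side is at least $\ell(\frac12)\Pr(Z\ge-\frac12)$, which is impossible for small $\eps$. So $v<1$, and hence $Z+v\le2\le H$ and $\rho(Z+v)\ge e^{-4}$. By \eqref{eq:foc}, \eqref{eq:rho} and \eqref{eq:Z},
\[
(v-\eta)\,\E\rho(Z+v)\le\E\bigl[|Z|\rho(Z+v)\bigr]\le3\,\E\bigl[|Z|\rho(Z)\bigr]\le C\eta .
\]
Thus $v\le C\eta$. We also have $Y\ge y_1-\eta$ almost surely. Therefore $|Y-y_1|\le C\eta$ almost surely, and $\E|p_f|\le\E|Z|+C\eta\le C\eps$.

\paragraph{Step 4: Two opposite deviations.} Fix $\tau>0$, put $\delta=\tau\eps$, and let $\mathbf 1_e$ be the unit vector of link $e$. Firm $j$ does not gain by adding $\delta$ to its random price on $e$. Firm $k$ does not gain by subtracting $\delta$ from its own. Divide these two inequalities by the shares and add them:
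\begin{equation}\label{eq:final}
0\ge\E\bigl[G(p_e+\delta)+G(p_e-\delta)-2G(p_e)\bigr]+\eps\,\E D,
\end{equation}
where
\[
D=\frac{\phi_j(p+\delta\mathbf 1_e)-\phi_j(p)}{\gamma_{ej}}+\frac{\phi_k(p-\delta\mathbf 1_e)-\phi_k(p)}{\gamma_{ek}} .
\]
By \eqref{eq:F1} and \eqref{eq:moment}, the first term of \eqref{eq:final} is at least $-C_2\delta^2$ once $\delta\le1$, with $C_2$ independent of $\tau$.

By Step 3, $p/\delta$ is bounded in probability as $\eps\to0$. Differentiability at the origin therefore gives $D/\delta\to\theta$ in probability. Also $|D/\delta|\le CW(p)$ and $\E W(p)^2\le C$, so $\E D/\delta\to\theta$.

Divide \eqref{eq:final} by $\eps\delta$ and let $\eps\to0$. We obtain $0\ge\theta-C_2\tau$, which is false for $\tau<\theta/C_2$. So for all small $\eps$ the market has no mixed equilibrium. \qed

\section{Proof of Theorem \ref{thm:linear}}
\label{app:linear}

Let $B$ be the set of contents sold and $B'$ its complement. Then $d_B=A_B(u_B-p_B)$, where
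\[
A_B:=(Q_{BB})^{-1}=A_{BB}-A_{BB'}A_{B'B'}^{-1}A_{B'B}.
\]
This matrix is symmetric and positive definite. Since $A_{B'B'}^{-1}\ge0$, its off-diagonal entries are nonpositive and $(A_B)_{ee}\le A_{ee}$. For the positive vector $y=Q\mathbf 1$, we have
\begin{equation}\label{eq:dom}
A_By_B=\mathbf 1-A_{BB'}A_{B'B'}^{-1}\mathbf 1>0 .
\end{equation}
Demand is thus continuous and piecewise linear, with the required monotonicity. As $Q\ge0$, link $e$ is priced out at $u_e$. So \eqref{eq:linear} defines a state.

\medskip
(a) Put $z=(u+p^a)/2=u-p^M>0$. At any prices, $R=2z^\top q-q^\top Qq$ with $q=d(p)$. The unique maximizer of this expression over $q\ge0$ is $d(p^M)$. So $p^M$ maximizes revenue.

Let $p$ be the net prices of a pure equilibrium. No change of a single coordinate increases $P$. This remains true after we replace $p$ by $\min\{p,u\}$. Make this replacement and put $x=p-p^M$. If $B$ is the set sold at $p^T$, then
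\[
R(p^T)=z_B^\top A_Bz_B-x_B^\top A_Bx_B .
\]
Suppose $x\ne0$, and let $e$ maximize $|x_e|/y_e$. By \eqref{eq:dom}, for every $B\ni e$,
\[
\operatorname{sign}(x_e)\,(A_Bx_B)_e\ge\frac{|x_e|}{y_e}\,(A_By_B)_e>0 .
\]

Move $p_e$ slightly towards $p^M_e$. Along this move each $R(p^T)$ is continuous and piecewise quadratic. Its derivative in $p_e$ is $-2(A_Bx_B)_e$ when $e$ is sold, and zero otherwise. So no $R(p^T)$ decreases, and $R(p^{\{e\}})$ strictly increases. By \eqref{eq:potential}, $P$ strictly increases, a contradiction.

Hence $x=0$. Since $p^M<u$, the original prices were $p^M$. By Proposition \ref{prop:exist}, $p^M$ is then the maximizer of $P$, and every profile with these net prices is an equilibrium.

\medskip
(b) Let $q$ be the ex ante demand and $B$ the set sold. If $B$ is empty, revenue and surplus are zero, while both are positive at $p^M$. Otherwise let $r^s$ and $r^c$ be the margins of the ISP and the CPs. For $i\in B$ we have $r_i^c>0$. Indeed, with a negative margin CP $i$ would price itself out, and with a zero margin it would raise its price slightly.

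The ISP can price out the unsold contents at no loss and then vary $p_B$ freely. Its first-order condition is $q_B=A_Br^s_B$, so $r_B^s=u_B-p_B$. Together with $r^s+r^c=p+p^a$, this gives
\[
p_B=p^M_B+\tfrac12r^c_B>p_B^M .
\]
At $p^M$ users could buy the same bundle for less, so their surplus is strictly higher. The prices of the contents sold are determined by the bundle, so $q\ne d(p^M)$. Revenue is therefore strictly below its maximum.

\medskip
(c) By its first-order condition, CP $i$ earns $\pi_i=q_i^2/A_{ii}$ ex ante. This is less than $M_i:=d_i(p^M)^2/A_{ii}$. At $p=p^M$ every content is sold, and it is still sold when others are priced out. The Schur complement formula gives, for $i\in T$,
\[
R(p^T)-R(p^{T\setminus\{i\}})=d_i(p^T)^2/(A_T)_{ii}\ge M_i .
\]
By \eqref{eq:star}, $(1-\gamma_i)M_i\le\phi_i(p^M)\le(1-\gamma_i)C$, where $C$ does not depend on the shares.

Choose $\delta>0$ such that $\pi_i+\delta<M_i$ for all $i$, and such that $n\delta$ is less than the revenue gain in (b). For small $\tau>0$, consider the box of shares $[\tau,1-\tau]^n$. The continuous function $\phi_i(p^M)-\pi_i-\delta$ is positive on the face $\gamma_i=\tau$ and negative on the opposite face. By the Poincar\'e--Miranda theorem, these $n$ functions have a common zero. There each CP gains $\delta$, and the ISP keeps the positive remainder. The strict inequalities persist in a neighborhood. \qed

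\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

A CP can price itself out, so its equilibrium utility is nonnegative. Total revenue is therefore at least $U_0=\max P^\mu$.

Take any prices, and price out the contents whose total margin is negative. This does not lower revenue in any state. Call the resulting prices $p$, and let $R_i\ge0$ be the revenue from content $i$. Since contents are substitutes, $R(p^T)\ge\sum_{i\in T}R_i$. By \eqref{eq:potential} and \eqref{eq:star}, $P(p)\ge\sum_i\gamma_iR_i$ in every state. This proves the bound.

For tightness, fix $b\in(\gamma,1)$ and $0<\delta<1-b$. Let $p^a=0$ and $f_c(x)=\min\{1,(c+\delta-x)_+/\delta\}$. Consider the single state
\[
d_i(p)=f_b(p_i)\prod_{j<i}\bigl(1-f_b(p_j)\bigr)+\frac{f_1(p_i)}{n}\prod_{j}\bigl(1-f_b(p_j)\bigr).
\]
This expression is nondecreasing in $f_b(p_i)$ and in $f_1(p_i)$, and nonincreasing in the other $f_b(p_j)$. So it has the required monotonicity. When all prices are $1$, the revenue is $1$.

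Put $Z_T=\prod_{j\in T}(1-f_b(p_j))$. For any $p$,
\[
R(p^T)\le(b+\delta)(1-Z_T)+(1+\delta)Z_T|T|/n .
\]
We have $P(p)=\E R(p^T)$, where $t$ is uniform on $(0,1)$ and each CP joins $T$ independently with probability $t^{(1-\gamma)/\gamma}$. This random set is a monotone function of independent uniform variables. Harris's inequality thus gives $\E[Z_T|T|/n]\le\gamma\,\E Z_T$, and so
\[
P(p)\le b+\delta-(b-\gamma)\,\E Z_T .
\]
Setting all prices to $b$ gives $P=b\Pr(T\ne\emptyset)\ge b-\delta$ for large $n$. In equilibrium, therefore, $Z_{\cL}\le\E Z_T\le2\delta/(b-\gamma)$. The equilibrium revenue is at most $b+\delta+4\delta/(b-\gamma)$. Let $\delta\to0$ and then $b\to\gamma$.

For ex ante regulation, take $n=1$, $p^a=0$ and $d(p)=\max\{1,p\}^{-3/2}(1-p/H)_+$, with $H\ge3$. The maximal revenue is at least $1-1/H$. In an equilibrium with positive demand, both margins are positive and one of them is at most $p/2$. That firm gains from a small price increase unless the right-hand elasticity of demand is at least $2$. The elasticity is at most $\frac32+p/(H-p)$, so $p\ge H/3$. The revenue is then at most $\sqrt{3/H}$, which tends to $0$ as $H\to\infty$. \qed

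\section{Proof of Theorem \ref{thm:network}}
\label{app:network}

(a) Suppose that a proportional rule has a mixed equilibrium in every market. By Lemma \ref{lem:key}, (A2) and (A1), in every state and for every set $S$ of links,
\begin{equation}\label{eq:div}
\frac{\Delta_S\phi_j}{\gamma_{ej}}=\frac{\Delta_S\phi_k}{\gamma_{ek}}\ \ (e=\{j,k\}\in S),\qquad
\Delta_S\phi_k=0\ \ (k\notin F(S)),\qquad \sum_k\Delta_S\phi_k=\Delta_SR .
\end{equation}
The priority state on $S$ has $\Delta_SR(p^*)=\sigma(-1)^{|S|+1}\ne0$. If $S$ is a cycle, \eqref{eq:div} shows that the dividends of all its firms are nonzero in that state. The product of the ratios $\gamma_{ej}/\gamma_{ek}$ around the cycle is therefore $1$. As this holds for every cycle, the shares are consistent.

\medskip
(b) Sufficiency is Proposition \ref{prop:exist}. Conversely, suppose that a rule has a pure equilibrium in every market. By Theorem \ref{thm:one} and part (a), it is proportional, its shares come from weights $w$, and \eqref{eq:div} holds.

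Fix prices $p^*$ and put $y_{S,k}=\Delta_S\phi_k(p^*)/w_k$. By \eqref{eq:div}, this number is constant on each connected component of $S$. It suffices to show that it is constant on all of $F(S)$. Then \eqref{eq:div} gives $y_{S,k}=\Delta_SR(p^*)/w(S)$, which is \eqref{eq:shapley}.

Fix two links $e,f$ with no common end, and firms $j\in e$ and $k\in f$. For $B\subseteq\cL\setminus\{e,f\}$ and a nonnegative combination $\mu$ of states, define the cross differences
\[
X_i=\phi_i^\mu\bigl((p^*)^{B\cup\{e,f\}}\bigr)-\phi_i^\mu\bigl((p^*)^{B\cup\{e\}}\bigr)-\phi_i^\mu\bigl((p^*)^{B\cup\{f\}}\bigr)+\phi_i^\mu\bigl((p^*)^{B}\bigr).
\]
Let $v^\mu(B)=(X_j/w_j,\,X_k/w_k)$.

\paragraph{Step 1: $X_jX_k\ge0$.} Suppose not. Say that a link $g$ is \emph{on} at the price $p_g^*$ and \emph{off} when priced out. Keep the links of $B$ on, and keep those outside $B\cup\{e,f\}$ off.

Adding to $\mu$ a multiple of a priority state on $\{e\}$ shifts $j$'s gain from turning $e$ on by any desired constant. It affects neither $X_j$ nor the utility of $k$. We can thus make this gain $X_j/2$ when $f$ is on and $-X_j/2$ when $f$ is off. Do the same for $k$ and $f$, and call the new combination $\mu$ again. Since $X_j$ and $X_k$ have opposite signs, at each of the four on/off profiles one of the two firms strictly gains by switching its link.

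Choose $H>\max_gp_g^*$ so that all links are priced out at $H$ in all states of $\mu$. Let $Z_g=\{p^*_g,H\}$ for $g\in\{e,f\}$, let $Z_g=\{p_g^*\}$ for $g\in B$, and let $Z_g=\{H\}$ otherwise. By regularity, there is $\Lambda>0$ with $|\phi_i^\mu(p)|\le C(1+e^{-\Lambda x})$, where $x=\min_gp_g$. Form the market consisting of $\eps\mu$ and, for each link $g$, the peaked state with parameters $Z_g,\Lambda$ and revenue $G_g$. Let $p$ be the net prices of a pure equilibrium.

Either end of $g$ can move $p_g$ into $Z_g$. Hence
\[
1-G_g(p_g)\le C\eps(1+e^{-\Lambda x})\qquad\text{for all }g .
\]
Applied to the link with the lowest price, this inequality and \eqref{eq:peak} bound $x$ from below, uniformly for small $\eps$. Applied to all links, they then give $\dist(p_g,Z_g)\to0$ as $\eps\to0$.

Along a subsequence, $p$ converges to one of the four profiles. Consider the firm that gains by switching there. By moving its link to the other peak, it loses nothing in the peaked states. By continuity, it strictly gains in $\eps\mu$ for small $\eps$. This contradicts equilibrium.

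\paragraph{Step 2: The vectors $v^\omega(B)$ lie on one line.} Let $v^+$ and $v^-$ be the vectors of the priority states on $\{e,f\}$ with $\sigma=1$ and $\sigma=-1$. By (A2) they do not depend on $B$. Put $L(v)=w(\{e\})v_1+w(\{f\})v_2$. By \eqref{eq:div}, $L(v^\pm)=\mp1$.

Given any $v^\omega(B)$, add a nonnegative multiple of $v^+$ or $v^-$ so that $L$ vanishes. The sum is the vector of a nonnegative combination of states. By Step 1 its coordinates do not have opposite signs, so it is zero. In particular $v^-=-v^+$, and every $v^\omega(B)$ is a multiple of $v^+$.

\paragraph{Step 3: The line is the diagonal.} We have
\[
v^\omega(B)=\sum_{\{e,f\}\subseteq S\subseteq B\cup\{e,f\}}(y_{S,j},\,y_{S,k}).
\]
By inversion over $B$, the pair $(y_{S,j},y_{S,k})$ is a multiple of $v^+$ for every state and every $S\supseteq\{e,f\}$. Now take $S=\cL$ and a priority state on $\cL$. The network is connected, so \eqref{eq:div} gives $y_{\cL,j}=y_{\cL,k}\ne0$. Thus $v^+$ is a multiple of $(1,1)$.

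It follows that $y_{S,j}=y_{S,k}$ in every state and for every $S\supseteq\{e,f\}$. Since $e,f,j,k$ and $p^*$ were arbitrary, the rule is a Shapley rule.

\medskip
(c) This follows from (b) and Theorem \ref{thm:linear}(a). \qed

\end{document}
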